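# A SHORT PROOF OF THE OPTIMAL DESIGN THEOREM FOR MULTISTEP TRACKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Benveniste's theorem on the optimal multistep adaptive algorithm is given a short, self-contained proof. The setting is that of the original proof: the limiting linear diffusion, with a stable zero drift model for the increments of the true system, and with invertible Jacobian and noise covariance in the algorithm. The solution of the Riccati equation is bordered with zeros, after which one completion of squares compares it with every admissible filter, of any order. Existence and uniqueness of this solution are also proved. The assertion that the optimal filter is itself admissible needs a condition missing from the original statement: it holds if and only if the increments of the true system have a nonsingular spectral density at zero frequency.

**UNE PREUVE COURTE DU THÉORÈME DE CONCEPTION OPTIMALE DES ALGORITHMES DE POURSUITE MULTIPAS**

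**RÉSUMÉ :** On donne une preuve courte et autonome du théorème de Benveniste sur l'algorithme multipas optimal. Le cadre est celui de la diffusion limite, avec un modèle stable et sans dérive des accroissements du système, un jacobien et une covariance de bruit inversibles. Le filtre optimal est admissible si et seulement si la densité spectrale de ces accroissements est inversible à la fréquence nulle.

## PART 1: INTRODUCTION, EXAMPLES, AND TOOLS.

A multistep adaptive algorithm passes its correction term through a linear filter before updating the parameter. Theorem 8 of Benveniste (1984) tells how to choose this filter when a linear model of the motion of the true system is known: copy the dynamics of the model, and compute the gains from an algebraic Riccati equation. A proof has to deal with three problems.

The first is *comparison*: a competing filter need not share the dynamics of the model, so that its state cannot usefully be subtracted from that of the true system. The second is *solvability*: the Riccati equation must have exactly one nonnegative solution. The third is *stability* of the resulting algorithm.

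The original proof is variational, and is mainly concerned with the first problem. It combines a convexity claim, an optimization over the filters which copy the model, an orthogonality relation, and the differentiation of a Lyapunov equation with four block rows. The convexity claim does not hold in general (see Part 2, II.1), and the solvability of the Riccati equation is taken for granted. The theory was later presented in Benveniste (1987) and in Benveniste, Métivier & Priouret (1990); I have not been able to compare these two texts with the report.

A second family of arguments relies on filtering theory. In the diffusion limit, the algorithm is a causal linear estimator of the true system, so that the theorem of Kalman & Bucy (1961) bounds its error from below. Casti & Zampieri (2024) argue in this way for a related discrete time problem. Such a proof is short only by quotation. It needs the optimality of the Kalman filter, the convergence of the Riccati differential equation, and the theory of the algebraic equation (Wonham (1968), Kučera (1973)).

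A third family uses duality with the linear regulator (Åström (1970)), $H_2$ theory (Doyle et al. (1989)), or Wiener filtering (Sternad, Lindbom & Ahlén (2002)). The problem is first converted into another one, and a Riccati solution or a spectral factor must again be supplied.

Two questions are answered here, for the limiting diffusion and under the standing assumption of Part 2.

(i) Can the whole theorem be obtained from the linear covariance equation alone? It can. We use no conditional expectation, adjoint system, spectral factorization, Riccati differential equation or iteration.

(ii) When is the optimal filter admissible? The original statement says always. This is false, and we give the necessary and sufficient condition. The other assertions are proved without this condition.

The tools are classical. The completion of squares (1.4) is that of Kleinman (1968) and Wonham (1968), and Benveniste uses it for monostep algorithms. Enlarging the state to turn a dynamic compensator into a constant gain is a standard device (Johnson & Athans (1970)). Extremal solutions of Riccati inequalities go back to Willems (1971), our existence argument is an infinitesimal form of Kleinman's improvement step, and the eigenvector test is that of Hautus (1969). What is offered here is their combination: the zero bordering which reduces the multistep comparison to the monostep computation, and a trace minimization which solves the Riccati equation before anything is known about the stability of the optimal filter.

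The rest of this part presents two examples and the tools. Part 2 contains the model, the theorem, its proof, and applications. Two boundary cases are treated in the appendices.

### I TWO EXAMPLES.

#### I.1 THE RANDOM WALK.

Here the true parameter obeys $dS=Q^{1/2}dW$, where $W$ is a standard Brownian motion. This is the model for which monostep algorithms are designed.

#### I.2 A MEAN REVERTING PHASE.

The scalar model $dS=-S\,dt+\sqrt3\,dW$ describes a phase which fluctuates without wandering away. It will provide the counterexample to admissibility.

### II PREREQUISITES.

Matrices are real unless they are values of transfer functions. We write $X\ge0$ for a symmetric nonnegative definite matrix, and $v^H$ for a conjugate transpose. A matrix is *stable* if all its eigenvalues have negative real parts.

#### II.1 THE COVARIANCE EQUATION.

If $d\eta=M\eta\,dt+B\,dW$, the covariance of $\eta$ obeys $\dot X=MX+XM^T+Y$ with $Y=BB^T$. The solution is

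$$X(t)=e^{tM}X(0)e^{tM^T}+\int_0^te^{uM}Ye^{uM^T}du. \tag{1.1}$$

Thus $X(t)\ge0$ whenever $X(0)\ge0$ and $Y\ge0$. If $M$ is stable, every solution converges to the same limit, so that

$$MX+XM^T+Y=0\iff X=\int_0^\infty e^{uM}Ye^{uM^T}du. \tag{1.2}$$

#### II.2 COMPLETING THE SQUARE.

Given matrices $\Phi$, $C$, $N\ge0$ and $R>0$, set, for symmetric $X$,

$$\begin{aligned}
L_K(X)&=(\Phi+KC)X+X(\Phi+KC)^T+KRK^T+N,\\
\operatorname{Ric}(X)&=\Phi X+X\Phi^T+N-XC^TR^{-1}CX,\\
K_X&=-XC^TR^{-1}.
\end{aligned} \tag{1.3}$$

Expanding the last term below gives, for every gain $K$,

$$L_K(X)=\operatorname{Ric}(X)+(K-K_X)R(K-K_X)^T. \tag{1.4}$$

## PART 2: THE OPTIMAL MULTISTEP ALGORITHM.

### I THE MODEL.

As in the original proof, the tracking error is measured on the small gain diffusion model ((3.27) in Benveniste (1984)). The passage from the discrete algorithm to this diffusion is not at issue here. The true system $(Z,S)$ and the algorithm $(\Theta,\theta)$ start from zero and obey

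$$\begin{aligned}
dZ&=F_*Z\,dt+G_*Q^{1/2}dW, & d\Theta&=F\Theta\,dt+G\,[V(\theta-S)\,dt+R^{1/2}dW'],\\
dS&=H_*Z\,dt+J_*Q^{1/2}dW, & d\theta&=H\Theta\,dt+J\,[V(\theta-S)\,dt+R^{1/2}dW'].
\end{aligned} \tag{2.1}$$

Here $S,\theta\in\mathbb R^n$, and $W,W'$ are independent standard Brownian motions. The matrix $V$ is the Jacobian $V_\theta$ of the mean vector field of the algorithm. The dimensions of $Z$ and $\Theta$ are arbitrary; they may differ, and may be zero.

**Assumption:** $F_*$ is stable, $Q\ge0$, $R>0$, and $V$ is invertible.

These are the original hypotheses, the last two being implicit in the use of the quality criterion $\Delta=V^{-1}RV^{-T}$ and of its inverse.

The model and the filter of the algorithm have the transfer functions

$$A_*(s)=J_*+H_*(sI-F_*)^{-1}G_*,\qquad A(s)=J+H(sI-F)^{-1}G.$$

A filter with stable $F$ is *admissible* if

$$\begin{pmatrix}F&GV\\H&JV\end{pmatrix} \tag{2.2}$$

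is stable. Appendix B shows that the theorem is unchanged if admissibility is defined through the nonlinear mean equation instead. The criterion to be minimized is the trace of

$$\Pi(A)=\lim_{t\to\infty}\operatorname{cov}(\theta_t-S_t).$$

From now on, (1.3) is used with

$$\Phi=\begin{pmatrix}F_*&0\\H_*&0\end{pmatrix},\qquad C=\begin{pmatrix}0&V\end{pmatrix},\qquad N=\begin{pmatrix}G_*\\J_*\end{pmatrix}Q\begin{pmatrix}G_*\\J_*\end{pmatrix}^T. \tag{2.3}$$

Since $C^TR^{-1}C=\operatorname{diag}(0,\Delta^{-1})$, the equation $\operatorname{Ric}(P)=0$ is Benveniste's equation (3.37).

### II MAIN THEOREM.

#### II.1 STATEMENT.

**Theorem: the optimal filter.** *Under the assumption above, the following hold for the model (2.1).*

*(i) The equation $\operatorname{Ric}(P)=0$ has exactly one solution $P=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}\ge0$.*

*(ii) Let $A_{\rm opt}$ be the filter given by*

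$$F_{\rm opt}=F_*,\quad H_{\rm opt}=H_*,\quad G_{\rm opt}=-P_{12}V^TR^{-1},\quad J_{\rm opt}=-P_{22}V^TR^{-1}. \tag{2.4}$$

*Then $\Pi(A_{\rm opt})=P_{22}$, and $\Pi(A)\ge P_{22}$ for every admissible filter $A$, of any order.*

*(iii) The filter $A_{\rm opt}$ is admissible if and only if*

$$A_*(0)\,Q\,A_*(0)^T>0. \tag{2.5}$$

**Comments:** The two gains in (2.4) are the blocks of $K_P$; their sign agrees with (B.12) in Benveniste (1984). Up to normalization, the matrix in (2.5) is the spectral density of the increments of $S$ at zero frequency.

The criterion is not convex in the filter, so that stationarity alone would not prove (ii). Take $n=2$, $V=-I$ and $R=I$. The constant filter $J=\left(\begin{smallmatrix}1&4\\0&1\end{smallmatrix}\right)$ and its transpose are admissible. For their midpoint, $JV$ has the eigenvalue $1$ and the criterion is infinite.

#### II.2 PROOF.

**Step 1: if $P\ge0$ and $\operatorname{Ric}(P)=0$, then $\Pi(A)\ge P_{22}$ for every admissible $A$.**

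Set $\eta=(\Theta,-Z,\theta-S)$, and

$$\hat\Phi=\begin{pmatrix}F&0&0\\0&F_*&0\\H&H_*&0\end{pmatrix},\quad
\hat K=\begin{pmatrix}G\\0\\J\end{pmatrix},\quad
\hat C=\begin{pmatrix}0&C\end{pmatrix},\quad
\hat N=\begin{pmatrix}0&0\\0&N\end{pmatrix},\quad
\hat P=\begin{pmatrix}0&0\\0&P\end{pmatrix}.$$

Let $\hat L$ and $\widehat{\operatorname{Ric}}$ be the maps (1.3) built from $\hat\Phi,\hat C,\hat N,R$. By (2.1), $\eta$ has the drift matrix $\hat M=\hat\Phi+\hat K\hat C$ and the noise covariance $\hat KR\hat K^T+\hat N$.

The middle block row of $\hat M$ is $(0,F_*,0)$, so its eigenvalues are those of $F_*$ and of (2.2). Hence $\hat M$ is stable, and $\operatorname{cov}(\eta_t)$ tends to the solution $\Sigma$ of $\hat L_{\hat K}(\Sigma)=0$.

Now $\hat\Phi\hat P=\operatorname{diag}(0,\Phi P)$ and $\hat C\hat P=(0\;\;CP)$. Therefore *the bordered matrix still solves the Riccati equation*:

$$\widehat{\operatorname{Ric}}(\hat P)=\operatorname{diag}(0,\operatorname{Ric}(P))=0.$$

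By (1.4), $\hat L_{\hat K}(\hat P)=ERE^T$ with $E=\hat K+\hat P\hat C^TR^{-1}$. Subtracting this from $\hat L_{\hat K}(\Sigma)=0$ gives

$$\hat M(\Sigma-\hat P)+(\Sigma-\hat P)\hat M^T+ERE^T=0. \tag{2.6}$$

So $\Sigma\ge\hat P$ by (1.2). The last diagonal block of this inequality is $\Pi(A)\ge P_{22}$.

**Step 2: a solution $P\ge0$ exists.**

Consider the closed set

$$\mathcal S=\{X\ge0:\ \operatorname{Ric}(X)\le0\}.$$

For $K=\left(\begin{smallmatrix}0\\-V^{-1}\end{smallmatrix}\right)$, the matrix $\Phi+KC=\left(\begin{smallmatrix}F_*&0\\H_*&-I\end{smallmatrix}\right)$ is stable. The solution of $L_K(X)=0$ then lies in $\mathcal S$, by (1.2) and (1.4). So $\mathcal S$ is not empty. Nonnegative matrices of bounded trace are bounded, and hence $\mathcal S$ has an element $P$ of least trace.

Now take $K=K_P$ and $M=\Phi+KC$, and solve the linear equation $\dot X=L_K(X)$ with $X(0)=P$. Then $X(t)\ge0$ by (1.1). The derivative $\dot X$ solves the homogeneous equation, with $\dot X(0)=\operatorname{Ric}(P)$. By (1.4),

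$$\operatorname{Ric}(X(t))\le L_K(X(t))=\dot X(t)=e^{tM}\operatorname{Ric}(P)\,e^{tM^T}\le0.$$

Thus $X(t)\in\mathcal S$ for $t\ge0$, and minimality gives $\operatorname{Tr}\operatorname{Ric}(P)=\operatorname{Tr}\dot X(0)\ge0$. Since $\operatorname{Ric}(P)\le0$, this forces $\operatorname{Ric}(P)=0$.

**Step 3: admissibility, attainment of the bound, and uniqueness.**

Let $P\ge0$ be any solution, $K=K_P$ and $M=\Phi+KC$. Then $M$ is the matrix (2.2) of the filter (2.4), and (1.4) gives

$$MP+PM^T+KRK^T+N=0. \tag{2.7}$$

Suppose that $v^HM=\lambda v^H$, with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

$$2\operatorname{Re}\lambda\;v^HPv+v^HKRK^Tv+v^HNv=0. \tag{2.8}$$

All three terms are nonnegative, so $v^HK=0$ and $v^HNv=0$. Hence $v^H\Phi=\lambda v^H$, and $\lambda=0$ because $F_*$ is stable. We have obtained

$$v^H\Phi=0,\qquad v^HNv=0. \tag{2.9}$$

Conversely, (2.9) gives $0=v^H\operatorname{Ric}(P)v=-v^HKRK^Tv$, and therefore $v^HM=0$. So $M$ is stable exactly when (2.9) has no nonzero solution.

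The solutions of $v^H\Phi=0$ are $v^H=u^H(-H_*F_*^{-1}\;\;I)$ with $u\in\mathbb C^n$. For these,

$$v^HNv=u^HA_*(0)QA_*(0)^Tu.$$

This proves (iii).

In all cases $M$ has no eigenvalue with positive real part, so $e^{tM}$ grows at most polynomially. Moreover,

$$e^{tM}P\to0\quad\text{exponentially fast.} \tag{2.10}$$

Under (2.5) this is immediate, since $M$ is stable. The few lines needed when (2.5) fails are in Appendix A.

For the filter (2.4), equation (2.1) shows that the covariance of $(\Theta-Z,\theta-S)$ solves $\dot X=L_K(X)$ with $X(0)=0$. By (2.7) it equals $P-e^{tM}Pe^{tM^T}$, which tends to $P$. Hence $\Pi(A_{\rm opt})=P_{22}$, and with Step 1 this proves (ii).

Finally, let $P_1\ge0$ be a second solution, with associated matrix $M_1$. Expanding gives

$$M(P-P_1)+(P-P_1)M_1^T=\operatorname{Ric}(P)-\operatorname{Ric}(P_1)=0.$$

Thus $e^{tM}(P-P_1)e^{tM_1^T}$ is constant in $t$. It tends to zero by (2.10), applied to both solutions. So $P=P_1$, and with Step 2 this proves (i). ∎

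### III APPLICATIONS.

#### III.1 THE TWO EXAMPLES REVISITED.

*The random walk.* Here $Z$ is absent and $J_*=I$. The Riccati equation becomes $P\Delta^{-1}P=Q$, and the optimal filter is the constant gain $-PV^TR^{-1}$. It is admissible exactly when $Q>0$. This is the monostep design of Benveniste's Theorem 5, and no admissible multistep algorithm improves on it.

*The mean reverting phase.* Take $F_*=H_*=-1$, $G_*=J_*=1$, $Q=3$, $V=-1$ and $R=1$. Substitution gives

$$P=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A_{\rm opt}(s)=\frac{s}{s+1},\qquad M=\begin{pmatrix}-1&-1\\-1&-1\end{pmatrix}.$$

The matrix $M$ is singular. The algorithm achieves the variance $P_{22}=1$ from a correct initialization, but an initial error in $\theta$ is never entirely forgotten. Condition (2.5) therefore cannot be omitted.

The same loss of admissibility occurs whenever $S$ is white noise passed through a stable, strictly proper filter $B(s)$, since then $A_*(s)=sB(s)$ vanishes at zero. This includes a pure phase jitter, $B(s)=\sigma/(s^2+\varepsilon s+\omega^2)$.

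#### III.2 THE COST OF A WRONG FILTER.

Equation (2.6) also measures the loss caused by a design based on an incorrect model.

**Corollary.** *Under the assumption of the theorem, every admissible filter satisfies*

$$\Pi(A)=P_{22}+\frac1{2\pi}\int_{-\infty}^{\infty}T(i\omega)R\,T(i\omega)^Hd\omega,\qquad T(s)=(sI-A(s)V)^{-1}\big(A(s)-A_{\rm opt}(s)\big).$$

*In particular, it attains $\operatorname{Tr}P_{22}$ if and only if its transfer function is $A_{\rm opt}$.*

PROOF: The block rows $a,b,h$ of $e^{t\hat M}E$ start from $G$, $-G_{\rm opt}$ and $J-J_{\rm opt}$, and obey

$$\dot a=Fa+GVh,\qquad\dot b=F_*b,\qquad\dot h=Ha+H_*b+JVh.$$

Taking Laplace transforms and eliminating $a$ and $b$ shows that the transform of $h$ is $T$. By (2.6) and (1.2), $\Pi(A)-P_{22}=\int_0^\infty hRh^Tdt$. Parseval's formula concludes the proof. ∎

## CONCLUSION.

In the diffusion model (2.1), the optimality of the multistep design follows from the same completion of squares as that of the monostep design. The internal state of a competing filter can be adjoined to the model as a component which no noise excites, and this only borders the Riccati solution with zeros. The same identity yields the existence of that solution. The optimal filter is admissible exactly under (2.5). Models with nonzero drift lie outside Benveniste's Theorem 8 and have not been considered.

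## APPENDIX A: PROOF OF (2.10) WITHOUT CONDITION (2.5).

It is enough to show that the range of $P$ is invariant under $M$, and that $M$ is stable on it.

If $Pv=0$, multiplying (2.7) by $v^H$ and $v$ gives $K^Tv=0$ and $Nv=0$. Applying (2.7) to $v$ then gives $PM^Tv=0$. So the kernel of $P$ is invariant under $M^T$, and its orthogonal complement, the range of $P$, is invariant under $M$.

Suppose that $x=Pv$ satisfies $Mx=\lambda x$, with $v$ complex and $\operatorname{Re}\lambda\ge0$. Then $v^HMPv=\lambda v^HPv$, so (2.8) holds again. Hence $0=K^Tv=-R^{-1}Cx$. Since $V$ is invertible, $x=(z,0)$. Now $\lambda x=Mx=\Phi x$ gives $F_*z=\lambda z$, and the stability of $F_*$ forces $x=0$. ∎

## APPENDIX B: ADMISSIBILITY IN TERMS OF THE MEAN EQUATION.

This appendix is not used in the proof above. Benveniste phrases admissibility through the equation $\dot\theta=A(s)\bar V(\theta,S)$, where the smooth mean field $\bar V$ vanishes only at $\theta=S$ and has Jacobian $V$ there. The point $\theta=S$ must be its only equilibrium, and must be asymptotically stable, at least locally. We check that the theorem also holds with this definition.

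**Assertion (iii).** The equilibria correspond to the solutions of $A(0)\bar V(\theta,S)=0$. The determinant of (2.2) is $\det F\cdot\det(A(0)V)$.

Under (2.5), $M$ is stable. Hence $A_{\rm opt}(0)$ is invertible, and the equilibrium is unique and locally asymptotically stable. If (2.5) fails, $M$ is singular by Step 3, and so is $A_{\rm opt}(0)$. Since $\bar V(\cdot,S)$ is locally invertible, there is then a continuum of equilibria.

**The lower bound in (ii).** A filter admissible in this sense may give (2.2) eigenvalues on the imaginary axis, but none to its right. For $\varepsilon>0$, replace $\Phi$ by $\Phi-\varepsilon I$ and $\hat\Phi$ by $\hat\Phi-\varepsilon I$.

The modified Riccati map takes the value $-2\varepsilon P\le0$ at $P$. The argument of Step 2 therefore gives a solution $P_\varepsilon\ge0$ of the modified equation, with $\operatorname{Tr}P_\varepsilon\le\operatorname{Tr}P$. Every limit point as $\varepsilon\to0$ solves the original equation, so $P_\varepsilon\to P$ by (i).

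Since $\hat M-\varepsilon I$ is stable, the computation of Step 1 gives

$$\operatorname{diag}(0,P_\varepsilon)\le\int_0^\infty e^{-2\varepsilon t}\,e^{t\hat M}\big(\hat KR\hat K^T+\hat N\big)e^{t\hat M^T}dt.$$

Evaluate both quadratic forms at $(0,0,u)$, bound $e^{-2\varepsilon t}$ by $1$, and let $\varepsilon\to0$. By (1.1),

$$u^TP_{22}u\le\lim_{t\to\infty}u^T\operatorname{cov}(\theta_t-S_t)\,u\qquad(u\in\mathbb R^n),$$

where the limit is monotone and may be infinite. ∎
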